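# Boosting with Structural Sparsity Is Nearly Minimax for Images with Edges: Split LBI in Tomography and Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split LBI is an iterative regularization path for parameters that are sparse under a linear transform. We study it with the gradient as the transform, in ill-posed inverse problems whose unknown is Lipschitz apart from a jump across a $C^2$ hypersurface. Let the dimension be $d\ge2$, the degree of ill-posedness $s\ge\max(1/2,(d-2)/2)$, and the noise level $\varepsilon$. We prove that the early-stopped iterate has mean squared error $\varepsilon^{4/(2+2s+d)}$ up to a logarithmic factor. This rate is minimax even when there is no edge. For planar tomography it is the curvelet rate $\varepsilon^{4/5}$, obtained here without a directional or multiscale dictionary. No irrepresentable condition or source condition is assumed. A constant shrinkage threshold suffices when the contrast is bounded below, and an explicit data-driven threshold removes this restriction. The proof shows that variable splitting localizes the problem at a scale on which edges are almost flat, and compares the iteration with an explicit oracle path.

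## 1. Introduction

This paper concerns the recovery of a function $\beta^\star$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ from indirect noisy data,
$$
y=X\beta^\star+\varepsilon Z,\qquad D\beta^\star=\gamma^\star+F. \tag{1.1}
$$
Here $X$ smooths by $s$ derivatives, $Z$ is Gaussian noise, and $D$ is the gradient. The unknown is a *cartoon image*: $\gamma^\star$ is a vector measure carried by an unknown hypersurface $\Gamma$, and $F$ is a bounded field that need not vanish anywhere. Thus only one part of $D\beta^\star$ is sparse.

The standard method is total variation regularization (Rudin et al., 1992), which is the generalized Lasso for this $D$. Its risk in denoising is studied by Hütter and Rigollet (2016), Chatterjee and Goswami (2021) and Zhang (2026). The stability of its level sets is studied by Chambolle et al. (2017) and Iglesias et al. (2018). For inverse problems, del Álamo and Munk (2020) construct a total variation estimator that is nearly minimax over bounded functions of bounded variation. Its squared $L^2$ rate, $\varepsilon^{2/(d+2s)}$, takes no advantage of smooth edges.

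Candès and Donoho (2002) showed that smooth edges allow faster rates. In planar tomography, curvelet thresholding has risk $O(\varepsilon^{4/5-\iota})$ for every $\iota>0$, and the exponent $4/5$ is optimal. Shearlets give corresponding results for planar tomography (Colonna et al., 2010), the three-dimensional X-ray transform (Guo and Labate, 2013), and planar deconvolution, where the exponent is $4/(3+4s)$ (Patel et al., 2009). These methods build the geometry of edges into a dictionary.

Huang, Sun, Xiong and Yao (2017) proposed a different route to structural sparsity, called *Split LBI*. They proved path consistency under an Irrepresentable Condition indexed by a splitting parameter $\nu$. They also observed that a large $\nu$ improves the selection of edges in an image. Their error bounds, however, deteriorate as $\nu$ grows and charge for every nonzero entry of $D\beta^\star$. They left open how to obtain minimax estimation under weaker conditions.

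We show that, for cartoon images, Split LBI with a large $\nu$ attains the optimal exponent with no such condition.

### 1.1. The Algorithm

Fix a radial Schwartz probability density $\varphi$ on $\mathbb R^d$ whose Fourier transform is nonnegative and supported in the unit ball. Let $h$ be a small length, chosen in (2.1) below. Let $\tilde y$ be $y$ convolved with $\varphi$ at scale $h^3$, and let $\mathcal P$ be the space of real trigonometric polynomials with frequencies $|\xi|\le h^{-3}$. This truncation makes the loss finite and $D$ bounded.

For $\theta=(\beta,\gamma)\in\mathcal P\times L^2(\mathbb T^d;\mathbb R^d)$, put
$$
\ell(\beta,\gamma)=\tfrac12\|\tilde y-X\beta\|_2^2+\tfrac1{2\nu}\|\gamma-D\beta\|_2^2 .
$$
Starting from zero, Split LBI iterates
$$
\begin{aligned}
\beta_{k+1}&=\beta_k-\kappa\alpha\nabla_\beta\ell(\beta_k,\gamma_k),\\
z_{k+1}&=z_k-\alpha\nabla_\gamma\ell(\beta_k,\gamma_k),\\
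\gamma_{k+1}(x)&=\kappa\,\big(1-\lambda(x)/|z_{k+1}(x)|\big)_+\,z_{k+1}(x).
\end{aligned} \tag{1.2}
$$
For $\lambda\equiv1$ this is the iteration of Huang et al., with the $d$ components at each point shrunk as one group. We also allow a threshold $\lambda(x)$ computed from a linear pilot estimate.

### 1.2. Rates in Tomography and Deconvolution

Theorem 1 gives the following mean squared errors, with logarithms omitted.

| Problem | $d$ | $s$ | Bounded variation rate | Split LBI (minimax) |
|---|---|---|---|---|
| Planar Radon transform | 2 | $1/2$ | $\varepsilon^{2/3}$ | $\varepsilon^{4/5}$ |
| X-ray transform | 3 | $1/2$ | $\varepsilon^{1/2}$ | $\varepsilon^{2/3}$ |
| Radon transform | $d$ | $(d-1)/2$ | $\varepsilon^{2/(2d-1)}$ | $\varepsilon^{4/(2d+1)}$ |
| Planar deconvolution | 2 | $\ge1/2$ | $\varepsilon^{1/(1+s)}$ | $\varepsilon^{2/(2+s)}$ |

The first two rows match the curvelet and shearlet exponents. The last exponent exceeds $4/(3+4s)$ for every $s>1/2$.

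### 1.3. Paper Organization

Section 2 gives the assumptions and the minimax benchmark. Section 3 records basic properties of the path. Section 4 states the consistency theorem, and Section 5 explains its proof. Section 6 concludes. The appendices contain the full proof.

### 1.4. Notation

We write $a\lesssim b$ or $a=O(b)$ when $|a|\le Cb$, with $C$ depending only on $d$, $s$, $\varphi$ and the constant $M$ below. The letter $\xi$ denotes frequency, and a function of $\xi$ also denotes the associated Fourier multiplier. Distance on a torus is written $|x-x'|$, and $\varrho(x)=\operatorname{dist}(x,\Gamma)$.

## 2. Assumptions and Comparisons

### 2.1. Basic Assumptions

**Assumption 1 (Operator and noise).** We have $d\ge2$, $s\ge\max(1/2,(d-2)/2)$ and $X=\max(|\xi|,1)^{-s}$. The noise is centered Gaussian with $\operatorname{Var}\langle Z,v\rangle\le\|v\|_2^2$.

**Assumption 2 (Cartoon image).** We have $\beta^\star=f+g1_\Omega$, where $f$ and $g$ are $M$-Lipschitz and bounded by $M$. The boundary $\Gamma=\partial\Omega$ is a $C^2$ hypersurface of reach at least $1/M$, meaning that every point closer than $1/M$ to $\Gamma$ has a unique nearest point on it.

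We take $M\ge13$, which loses no generality. The topology of $\Omega$ is arbitrary, and the contrast $g$ may vanish or change sign. Let $n$ be the inward normal, $\mathcal H$ the surface measure on $\Gamma$, and $\mathbf n=n\mathcal H=D1_\Omega$. Then (1.1) holds with
$$
\gamma^\star=g\,\mathbf n,\qquad F=\nabla f+1_\Omega\nabla g .
$$

The noise need not be white, so the usual inverse problems reduce to Assumption 1 by linear preprocessing.

**Example 1 (Deconvolution).** Suppose a convolution operator has multiplier $m$ with $|m(\xi)|\ge c\max(|\xi|,1)^{-s}$. Applying $Xm^{-1}$ to its data gives (1.1) with $\varepsilon/c$ in place of $\varepsilon$.

**Example 2 (Tomography).** Let $\mathcal R$ integrate over affine $j$-planes in $\mathbb R^d$, where $\max(1,d-2)\le j\le d-1$. The Fourier slice theorem gives $\|\mathcal Rv\|_2^2=c\||\xi|^{-s}v\|_2^2$ with $s=j/2$. Suppose $\beta^\star$ is supported in $[1/4,3/4]^d$ and $\mathcal R\beta^\star$ is observed in white noise of level $\varepsilon$.

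Take $\chi\in C_c^\infty((0,1)^d)$ equal to one on that cube. For smooth periodic $v$, test the data against $c^{-1}\mathcal R|\xi|^{2s}(\chi v)$. The result has mean $\langle\beta^\star,v\rangle$ and variance
$$
c^{-1}\varepsilon^2\||\xi|^s(\chi v)\|_2^2\lesssim\varepsilon^2\|X^{-1}v\|_2^2 .
$$
Applying $X$ to this filtered backprojection gives (1.1), with $\varepsilon$ multiplied by a constant.

### 2.2. Parameter Setting

Set
$$
h=\varepsilon^{2/(2+2s+d)},\qquad L=\log(1/h),\qquad \nu=h^{-2-2s},\qquad \omega=hL^2 . \tag{2.1}
$$
Write $\beta[\gamma]=\arg\min_{\beta\in\mathcal P}\ell(\beta,\gamma)$. In particular, $\beta[0]$ is a linear Tikhonov estimate.

**Assumption 3 (Threshold).** One of the following holds.

(a) $\lambda\equiv1$, and $|g|\ge1/M$ on $\Gamma$.

(b) The threshold is
$$
\lambda(x)=\omega+\max_{x'}\big(h\,|D\beta[0](x')|-M|x-x'|\big). \tag{2.2}
$$

Alternative (b) places no further restriction on the image.

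### 2.3. Comparison with Images without Edges

The benchmark is the classical rate for Lipschitz functions.

**Proposition 1.** If $Z$ is white, the minimax mean squared error under Assumption 2 is at least $ch^2$ for small $\varepsilon$, even when $g$ and $\Omega$ are known. The same holds for the data of Example 2.

*Proof.* Take a nonzero $v=\Delta^jv_0$, with $v_0\in C_c^\infty((0,1)^d)$ and $2j\ge s$. Let $f$ range over the signed sums of order $h^{-d}$ disjointly supported functions $ch\,v((x-x_i)/h)$. Changing one sign changes $f$ by order $h^{2+d}$ in squared norm. It changes the mean of the data by $O(h^{2+d+2s})=O(\varepsilon^2)$ in squared norm. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives the bound. ∎

For planar tomography, Candès and Donoho (2002) show that the exponent remains optimal when the pieces are $C^2$.

## 3. Basic Properties of Paths

The first proposition identifies the Schur complement $\Sigma(\nu)$ of Huang et al. in the present setting.

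**Proposition 2.** Let the components of $\gamma$ belong to $\mathcal P$, and put $\mu=\gamma-DX^{-1}\tilde y$. Then
$$
\beta[\gamma]=X^{-1}\tilde y-\frac{|\xi|^{2s}}{\nu+|\xi|^{2+2s}}\operatorname{div}\mu,
\qquad
\nabla\ell(\beta[\gamma],\gamma)=(0,\Sigma\mu), \tag{3.1}
$$
where $\Sigma=(\nu I+|\xi|^{2s}\xi\xi^T)^{-1}$.

*Proof.* Minimize the quadratic loss separately at each frequency. ∎

Next define
$$
\mathcal T\theta=\big(X\beta,\ (\gamma-D\beta)/\sqrt\nu\big),\qquad
r(\theta)=(\tilde y,0)-\mathcal T\theta,\qquad
J(\theta)=\int\lambda|\gamma|+\frac{\|\theta\|^2}{2\kappa}.
$$
Thus $\ell=\frac12\|r\|^2$, and its Hessian is $H=\mathcal T^*\mathcal T$. Put $r_k=r(\theta_k)$, $S_k=\alpha\sum_{j<k}r_j$, and
$$
B_k(\theta)=J(\theta)-J(\theta_k)-\langle S_k,\mathcal T(\theta-\theta_k)\rangle .
$$
The following is the usual three-point inequality for Bregman distances (Chen and Teboulle, 1993).

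**Proposition 3.** Suppose $\kappa\alpha\|H\|\le1$. For every $\theta$ we have $B_k(\theta)\ge0$ and
$$
\alpha\big(\ell(\theta_{k+1})-\ell(\theta)\big)\le B_k(\theta)-B_{k+1}(\theta). \tag{3.2}
$$
Moreover, $\ell(\theta_k)$ is nonincreasing.

*Proof.* Iteration (1.2) says that $\mathcal T^*S_k\in\partial J(\theta_k)$. Hence $B_k(\theta)\ge\|\theta-\theta_k\|^2/(2\kappa)$. Consequently,
$$
\begin{aligned}
B_k(\theta)-B_{k+1}(\theta)
&=B_k(\theta_{k+1})+\alpha\langle r_k,r_{k+1}-r(\theta)\rangle\\
&\ge\tfrac\alpha2\|r_{k+1}-r_k\|^2+\alpha\langle r_k,r_{k+1}-r(\theta)\rangle\\
&\ge\tfrac\alpha2\big(\|r_{k+1}\|^2-\|r(\theta)\|^2\big).
\end{aligned}
$$
Taking $\theta=\theta_k$ gives the last assertion. ∎

## 4. Path Consistency of Split LBI

**Theorem 1 (Minimax consistency of Split LBI).** There are constants $C,C_0,\varepsilon_0>0$, depending only on $d,s,M,\varphi$, with the following property. Let Assumptions 1–3 hold, let $\varepsilon\le\varepsilon_0$, and use the parameters (2.1). Suppose that
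$$
\kappa\ge\varepsilon^{-C_0},\qquad \kappa\alpha\|H\|\le1,\qquad 30M\le h^{1+2s}\,\bar k\alpha\le60M .
$$
Let $\hat\beta$ be $\beta_{\bar k}$ truncated to $[-2M,2M]$.

1. *Estimation.*
$$
\mathbb E\|\hat\beta-\beta^\star\|_2^2\le Ch^2L^3\le C\,\varepsilon^{4/(2+2s+d)}\log^3(1/\varepsilon).
$$

2. *Edge localization.* With probability at least $1-h^2$,
$$
\int\min(\varrho,h)\,|\gamma_{\bar k}|\le Ch^2L^3 .
$$

3. *Recovery of the jump.* On the same event, every $C^1$ vector field $q$ satisfies
$$
|\langle q,\gamma_{\bar k}-\gamma^\star\rangle|\le ChL^3\big(\|q\|_\infty+h\|\nabla q\|_\infty\big).
$$

**Remark 1.** By Proposition 1, not knowing the edge and its contrast costs at most a factor $L^3$. The estimator is a single iterate, with no averaging or refitting. For $\kappa=\varepsilon^{-C_0}$ and the largest permitted step size, $\bar k$ is polynomial in $1/\varepsilon$.

**Remark 2.** The linear estimate $\beta[0]$ blurs an edge over a width $h$. Part 2 shows that Split LBI places it on the much finer scale $h^2L^3$. Parts 2 and 3 are the counterparts of the no-false-positive and sign consistency statements of Huang et al. Exact recovery of the support is not asserted.

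## 5. Proof Ideas for the Path Consistency Theorem

This section is an informal guide to the appendices.

*Splitting localizes the problem.* With $\nu=h^{-2-2s}$, the kernel of $\Sigma(\nu)$ has width $h$. For a flat edge of constant contrast, $\Sigma\gamma^\star$ is normal to the edge, and its magnitude is largest exactly on the edge. This is a local form of the Irrepresentable Condition. In the absence of noise, the dual variable grows linearly until it reaches the threshold. In the limit $\kappa\to\infty$, the edge then enters with its full contrast. A $C^2$ edge is flat on scale $h$ up to a relative error $O(h)$, which is also the relative size of the noise and of the effect of $F$.

*The comparison is made along an oracle path.* Different parts of the edge enter at different times, so a front moves along $\Gamma$. Lemma 6 smooths this front. The resulting path is exactly dual feasible and violates complementarity only to second order in $h$, up to logarithms.

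*Only the edge contributes to the potential.* The oracle path already contains the linear response to the noise and to $F$. What remains is their action on $\gamma$. Lemma 3 writes the noise near $\Gamma$ as a tangential divergence plus a bounded term. Lemma 5 controls both terms, because the Euclidean group norm penalizes a tangential component of $\gamma$ quadratically.

Several ingredients have precedents. Oracle dynamics come from Osher et al. (2016) and Huang et al. (2017). Restoration of contrast in finite time is known for special signals from Burger et al. (2006) and Benning and Burger (2013). Bregman iteration for the split, Huber-type functional was explored numerically by Burger et al. (2016). Certificates that decay quadratically away from the support are standard in super-resolution (Candès and Fernandez-Granda, 2013; Duval and Peyré, 2015). The error estimates of Burger et al. (2007) compare with one fixed certificate and pay its full squared norm. Following the moving front avoids that cost here.

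## 6. Conclusion

For cartoon images observed through a smoothing operator, early-stopped Split LBI is minimax up to a logarithmic factor. A large splitting parameter serves estimation and edge selection at the same time. It fixes the bandwidth for the smooth part, and it makes the Irrepresentable Condition hold locally up to an error of the order of the noise.

The theorem does not cover corners or junctions of edges, nor values of $s$ below the stated range, which excludes direct denoising. The powers of $L$ and of $1/\varepsilon$ in $\kappa$ have not been optimized. Quadrature error in the pointwise shrinkage step is not analyzed.

## Appendix A. Further Notation

Dilate space by $1/h$, so that the torus has side $1/h$. Scalar images and $\lambda$ keep their values, and $\gamma$ is multiplied by $h$. Replace $X$ by $\max(|\xi|,h)^{-s}$ and $y$ by $h^{-s}y$.

The original loss is $h^{d+2s}$ times the new loss with $\nu=1$. The original $\int\lambda|\gamma|$ is $h^{d-1}$ times the new one. Therefore Propositions 2 and 3 hold in the new units with
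$$
\nu=1,\qquad \alpha\text{ replaced by }h^{1+2s}\alpha,\qquad \kappa\text{ replaced by }h^{d-1}\kappa,
$$
provided $\|\theta\|$ in $J$ still denotes the original norm. We use these units until the end of Appendix D.

The times $t_k=k\alpha$ satisfy $30M\le t_{\bar k}\le60M$. Since originally $\|H\|\ge1/\nu$, a large $C_0$ makes both $\alpha$ and $1/\kappa$ smaller than any prescribed power of $h$. Throughout, $h$ is sufficiently small. Put
$$
\eta=h^2,\qquad \vartheta=hL^{3/2},\qquad A=h^{1-d},\qquad \Theta=\omega^2LA .
$$
A superscript $\eta$ denotes convolution with $\eta^{-d}\varphi(\cdot/\eta)$. Now $f$ and $g$ are $Mh$-Lipschitz, and $|F|\le2Mh$. Since $\varepsilon h^{-s-d/2}=h$,
$$
X^{-1}\tilde y=(\beta^\star+\zeta)^\eta,\qquad \operatorname{Var}\langle\zeta,v\rangle\le h^2\|X^{-1}v\|_2^2, \tag{A.1}
$$
where $\zeta$ is centered Gaussian.

Let $\delta$ be the signed distance to $\Gamma$, positive in $\Omega$. We use three standard consequences of the reach bound.

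- On $\{\varrho\le1/(2Mh)\}$, the function $\delta$ is $C^2$ and $|\nabla^2\delta|\lesssim h$.
- Within distance $c/h$ of any of its points, $\Gamma$ is a graph over the tangent plane, with second derivatives $O(h)$.
- Every ball of radius $r$ in the torus has $\mathcal H$-measure $O(r^{d-1})$.

Let $U=\{\varrho<3\}$. Both $\mathcal H(\Gamma)$ and the volume of $U$ are $O(A)$. On $U$, the subscript "tan" denotes the component of a vector orthogonal to $\nabla\delta$.

For a Lipschitz vector field $q$, let $\|q\|_\Gamma$ be the infimum of the numbers $m$ such that $|q|\le m$ everywhere and, as distributions on $U$,
$$
\operatorname{div}q=V_0+\operatorname{div}q_1,\qquad |V_0|\le m,\quad |q_1|\le m,\quad q_1\cdot\nabla\delta=0 . \tag{A.2}
$$
This is a norm, and $\|q\|_\Gamma\le\|q\|_\infty+\|\operatorname{div}q\|_\infty$.

## Appendix B. Technical Lemmas

Define kernels $G$ and $K=(K_1,\dots,K_d)$ on $\mathbb R^d$ by
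$$
\hat G(\xi)=\frac{\hat\varphi(\eta\xi)}{1+|\xi|^{2+2s}},\qquad \hat K(\xi)=-i\xi|\xi|^{2s}\hat G(\xi).
$$
Comparing symbols shows that every vector distribution $\mu$ satisfies
$$
(\Sigma\mu^\eta)_i=G*\mu_i+\sum_jK_j*(\partial_j\mu_i-\partial_i\mu_j). \tag{B.1}
$$
The second term is divergence free, and it vanishes when $\mu$ is a gradient. For $\mu=a\mathbf n$ with $a$ Lipschitz, $\partial_j\mu_i-\partial_i\mu_j$ is a measure on $\Gamma$. Its density is bounded by a constant times the local Lipschitz constant $\operatorname{Lip}a$.

**Lemma 1 (Kernel bounds).** Uniformly in $\eta$,
$$
|G|+|\nabla G|+|x||\nabla^2G|\lesssim|x|^{3/2-d}(1+|x|)^{-9/2},\qquad
|K|\lesssim(|x|+\eta)^{1-d}(1+|x|)^{-3}.
$$
Consequently, for the periodized kernels and every $x$,
$$
\int\big(|G|+|\nabla G|+L^{-1}|K|\big)(x-x')\,(1+|x-x'|)^2\,d\mathcal H(x')\lesssim1 . \tag{B.2}
$$

*Proof.* Consider a symbol supported in $|\xi|\le1/\eta$ whose derivatives of each order $j$ are $O(|\xi|^{-j}\min(|\xi|^a,|\xi|^{-b}))$, where $a>0$ and $0<b<d$. By integration by parts, its dyadic piece at frequency $R$ has kernel bounded by a multiple of
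$$
R^d\min(R^a,R^{-b})(1+R|x|)^{-m}
$$
for every fixed $m$. Summing the pieces bounds the kernel by
$$
O\big((|x|+\eta)^{b-d}\big)\quad(|x|\le1),\qquad O(|x|^{-d-a})\quad(|x|\ge1). \tag{B.3}
$$
Subtract from $\hat G$ the product of $\hat\varphi(\eta\xi)$ and a fixed smooth cutoff equal to one near zero. The subtracted kernel is uniformly Schwartz. Since $2s\ge1$, we may apply (B.3) to the remainder and its gradient with $(a,b)=(3,3/2)$, and to its Hessian with $(5,1/2)$. For $K$ take $(2,1)$.

Periodization preserves the bounds on $G$, $\nabla G$ and $K$. The growth bound for $\mathcal H$ then gives (B.2). ∎

Define the profile of a flat edge by
$$
\psi(r)=t_*\int_{\mathbb R^{d-1}}G(x',r)\,dx',
$$
with $t_*$ chosen so that $\psi(0)=1$. Put
$$
\rho^\flat=\chi_0(h\delta)\,\psi(\delta)\,\nabla\delta ,
$$
extended by zero. Here $0\le\chi_0\le1$ is a fixed smooth cutoff, equal to one near zero and supported in $(-1/(2M),1/(2M))$.

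**Lemma 2 (Local irrepresentability).**

(a) We have $2\le t_*\le4\pi$. The function $\psi$ and the field $\rho^\flat$ are $O(1)$-Lipschitz, and $\rho^\flat=n$ on $\Gamma$. For every unit vector $e$,
$$
1-|\rho^\flat\cdot e|\gtrsim\min(\varrho,1)^2+1_U|e_{\tan}|^2 .
$$

(b) Let $a$ be Lipschitz. Suppose that, for a given point $x$ and all $x'$,
$$
|a(x')-a(x)|+\operatorname{Lip}a(x')\le m(1+|x-x'|)^2 .
$$
Then, at $x$,
$$
\Sigma(a\mathbf n)^\eta=\frac a{t_*}\rho^\flat+O(Lm+h|a|),\qquad
\operatorname{div}\Sigma(a\mathbf n)^\eta=\frac a{t_*}\operatorname{div}\rho^\flat+O(m+h|a|).
$$

*Proof.* (a) Restrict the radial function $\hat G$ to a line through the origin. It is nonnegative, at least $1/4$ on $[-1,1]$, and at most $\min(1,|\xi|^{-3})$. Its integral $2\pi/t_*$ therefore lies in $[1/2,3]$.

The function $\psi$ is the characteristic function of the probability density $t_*\hat G/(2\pi)$, whose first absolute moment is bounded. Hence $|\psi'|\lesssim1$, and
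$$
1-|\psi(r)|\gtrsim\int_{-1}^1(1-|\cos r\xi|)\,d\xi\gtrsim\min(|r|,1)^2 .
$$
Combine this with $1-|\nabla\delta\cdot e|\ge|e_{\tan}|^2/2$.

(b) First let $a\equiv1$, so that $\Sigma\mathbf n^\eta=G*\mathbf n$. Lift $\Gamma$ periodically to $\mathbb R^d$. By Lemma 1, its part at distance at least $c/h$ from $x$ contributes $O(h^4)$ to $G*\mathbf n$ and to its divergence. The same is true for a hyperplane, and $|\psi(r)|+|\psi'(r)|\lesssim(1+|r|)^{-4}$. We may thus assume that $\varrho(x)$ is smaller than a small multiple of $1/h$, so that the cutoff equals one near $x$.

Take coordinates at the nearest point of $\Gamma$, with $x=(0,\delta(x))$. There $\Gamma$ is the graph of a function $v$, with
$$
|v(x')|\lesssim h|x'|^2,\qquad |\nabla v(x')|\lesssim h|x'|,\qquad \mathbf n=(-\nabla v,1)\,dx' .
$$
Every point with horizontal coordinate $x'$ is at distance at least $|x'|$ from $x$. By the mean value theorem and Lemma 1, replacing the graph by its tangent plane changes $G*\mathbf n$ and its divergence by at most
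$$
Ch\int_{\mathbb R^{d-1}}(|x'|+|x'|^2)\,|x'|^{3/2-d}(1+|x'|)^{-9/2}\,dx'\lesssim h .
$$
For the tangent plane, the two quantities are $\psi(\delta)\nabla\delta/t_*$ and $\psi'(\delta)/t_*$. Since $\operatorname{div}\rho^\flat=\psi'(\delta)+O(h)$, the case $a\equiv1$ follows.

For general $a$, apply (B.1) and (B.2) to $(a-a(x))\mathbf n$. ∎

The effect of the noise and of the smooth gradient on $\gamma$ is described by the field
$$
N=\Sigma(F+D\zeta)^\eta .
$$

**Lemma 3 (Noise near the edge).** With probability at least $1-h^2$, we have $\|N\|_\Gamma\lesssim\vartheta$ and $\|\zeta^\eta\|_2\le h^{-C}$.

*Proof.* Since $F+g\mathbf n$ is a gradient, $\partial_jF_i-\partial_iF_j$ is a measure on $\Gamma$ with density $O(h)$. By (B.1) and Lemma 1,
$$
|\Sigma F^\eta|\lesssim hL,\qquad |\operatorname{div}\Sigma F^\eta|\lesssim h .
$$

It remains to treat $q=\nabla G*\zeta$ and $V=\operatorname{div}q$. Since $2+2s\ge d$, (A.1) shows that each component of $q(x)$ has variance $O(h^2L)$.

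Put $p_d=\min(d-1,2)$, so that $2s\ge d-p_d$. Apply (B.3) to the symbol $|\xi|^{4+2s}\hat G^2$. For a signed measure $\mu$ whose support has diameter $O(1)$, this gives
$$
\operatorname{Var}\langle V,\mu\rangle\lesssim h^2\iint(|x-x'|+\eta)^{-p_d}\,d|\mu|(x)\,d|\mu|(x'). \tag{B.4}
$$

Take a smooth partition of unity $\{\pi_i\}$ on $U$, at unit scale and with bounded overlap. Near the support of $\pi_i$ use the coordinates $(x',\delta)$, where $x'\in\mathbb R^{d-1}$ is the projection on a nearby tangent plane. This chart and its inverse have bounded first and second derivatives. Let $\tilde V$ be the density of $\pi_iV\,dx$ in the chart.

On $\mathbb R^{d-1}$, write the Dirac mass as $P_0+\operatorname{div}'P_1$, with both terms supported in the unit ball and $|P_0|+|P_1|\lesssim|x'|^{2-d}$. For $P_1$ one can take a smooth truncation of a multiple of $x'|x'|^{1-d}$. Convolving in $x'$ only gives
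$$
\tilde V=P_0*\tilde V+\operatorname{div}'(P_1*\tilde V).
$$
Derivatives in $x'$ are tangent to the level sets of $\delta$. Changing variables back and summing over $i$ therefore yields a decomposition of the form (A.2). Its terms are bounded by a constant times the largest value of $|P_0*\tilde V|+|P_1*\tilde V|$ over all charts.

By (B.4), each component of such a value has variance at most
$$
Ch^2\iint_{|x''|\le|x'|\le1}|x'|^{2-d}|x''|^{2-d}(|x'-x''|+\eta)^{-p_d}\,dx''\,dx' .
$$
For $|x'|=r$, split the inner integral at $|x''|=r/2$. Since $p_d\le d-1$, the integral in $x''$ is $O(Lr(r+\eta)^{-p_d})$. Since $p_d\le2$, the variance is then $O(h^2L^2)$.

The trigonometric polynomial $\zeta^\eta$ has polynomially many Gaussian coefficients, with polynomially bounded variances. Outside an event of probability $h^2/2$, its norm and the Lipschitz constants of $q$, $P_0*\tilde V$ and $P_1*\tilde V$ are at most $h^{-C}$. A Gaussian union bound over a net of polynomial size bounds these fields by $ChL\sqrt L=C\vartheta$, with a further failure probability of at most $h^2/2$. ∎

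From now on we work on the event of Lemma 3. The arguments are deterministic on this event, so the dependence of $\lambda$ on the data causes no difficulty.

**Lemma 4 (Threshold).** The function $\lambda$ is $Mh$-Lipschitz and satisfies $\omega\le\lambda\le M$. On $\Gamma$,
$$
|g|/M\le\lambda\le M(|g|+\omega). \tag{B.5}
$$

*Proof.* Under Assumption 3(a) this is immediate. Under 3(b), formula (2.2) becomes
$$
\lambda(x)=\omega+\max_{x'}\big(|D\beta[0](x')|-Mh|x-x'|\big).
$$
By Proposition 2 and Lemmas 2 and 3,
$$
D\beta[0]=\Sigma(g\mathbf n)^\eta+N=g\rho^\flat/t_*+O(\vartheta).
$$
Now use $\vartheta=o(\omega)$, $2\le t_*\le4\pi$ and the Lipschitz bound on $g$. They give $\omega\le\lambda\le|g|/2+2\omega$ everywhere, and $\lambda\ge|g|/(4\pi)$ on $\Gamma$. ∎

Let $\sigma$ be $2Mg/\lambda$ truncated to $[-1,1]$. Then $\sigma\lambda$ is $O(h)$-Lipschitz and $\sigma$ is $O(h/\omega)$-Lipschitz. By (B.5), $\sigma=\operatorname{sign}g$ at the points of $\Gamma$ where $|g|\ge\omega$. Define the *certificate* and the *excess* by
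$$
\rho^\star=\sigma\lambda\rho^\flat,\qquad \Xi(\gamma)=\int\big(\lambda|\gamma|-\rho^\star\cdot\gamma\big).
$$
The functional $\Xi$ is nonnegative and sublinear. The next lemma takes the place of restricted strong convexity.

**Lemma 5 (From excess to error).** Let $u\in\mathcal P$, $\gamma\in L^2$, and $\gamma'=(a\mathbf n)^\eta$ with $|a|\lesssim\lambda$ on $\Gamma$. Put
$$
\mathcal E=\|\mathcal T(u,\gamma-\gamma')\|^2,\qquad
Y=\frac{\Xi(\gamma)}\omega+\sqrt{A\big(\Xi(\gamma)+\mathcal E\big)}+\eta A .
$$
Then:

(a) $\int\min(\varrho,1)|\gamma|\lesssim Y$.

(b) $|u|\le u_1+u_2$ for nonnegative functions with $\|u_1\|_1\lesssim Y$ and $\|u_2\|_2^2\lesssim\mathcal E$.

(c) $|\langle q,\gamma-\gamma'\rangle|\lesssim\|q\|_\Gamma\,Y$ for every Lipschitz field $q$.

*Proof.* Write $Du=\gamma-\gamma'+w$, so that $\mathcal E=\|Xu\|_2^2+\|w\|_2^2$. Define
$$
Q(\gamma)=\int\min(\varrho,1)|\gamma|+\int_U|\gamma_{\tan}| .
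$$
For $x'\in\Gamma$ we have $\varrho(x)\le|x-x'|$, and also $|\nabla\delta(x)-n(x')|\lesssim|x-x'|$ if $x\in U$. Hence $Q(\gamma')\lesssim\eta A$. Abbreviate $Q=Q(\gamma)$ and $\Xi=\Xi(\gamma)$.

*Step 1: a one-sided representation of $u$.* Fix a finite $\pi/12$-net of unit vectors. For each $e$ in the net, let $\chi_e$ be a smooth probability density supported in the ball with center $e/2$ and radius $1/8$. Integrating $Du$ along segments gives Sobolev's cone estimate
$$
|u(x)|\le\Big|\int\chi_e(z)u(x+z)\,dz\Big|+C\int_{\mathcal C_e}|z|^{1-d}|Du(x+z)|\,dz ,
$$
where $\mathcal C_e$ is the cone with axis $e$, half-angle $\pi/12$ and radius one.

If $0<\varrho(x)\le2$, choose $e$ within angle $\pi/12$ of $\nabla\varrho(x)$. If $\varrho(x)>2$, choose any $e$. In both cases $\varrho(x+z)\ge|z|/2$ for $z\in\mathcal C_e$. The contribution of $\gamma-\gamma'$ is therefore at most
$$
u_1(x)=C\int_{|z|\le\min(1,\,2\varrho(x+z))}|z|^{1-d}\big(|\gamma|+|\gamma'|\big)(x+z)\,dz .
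$$
Fubini's theorem gives $\|u_1\|_1\lesssim Q+\eta A$.

Let $u_2$ be the sum, over the net, of the remaining terms. The smooth averages have $L^2$ norm $O(\|Xu\|_2)$. The terms containing $w$ have $L^2$ norm $O(\|w\|_2)$ by Young's inequality. Thus $\|u_2\|_2^2\lesssim\mathcal E$, and
$$
\int_U(|u|+|w|)\lesssim Q+\eta A+\sqrt{A\mathcal E}. \tag{B.6}
$$

*Step 2: the bound on $Q$.* Let $I=\int|\gamma|/\lambda$. Lemma 2(a) and the Cauchy–Schwarz inequality give $Q^2\lesssim\Xi I$.

Let $\chi$ be a smooth function of $\delta$ with values in $[0,1]$, equal to one for $\varrho\le1$ and zero for $\varrho\ge2$. For every unit vector $e$,
$$
1-\sigma\chi\nabla\delta\cdot e\lesssim1-\sigma\rho^\flat\cdot e .
$$
Indeed, for $\varrho\ge c$ the right side is bounded below. For $\varrho<c$ we have $\psi(\delta)\ge1/2$, and $1-\psi v\ge\psi(1-v)$ for $v=\sigma\nabla\delta\cdot e$.

With $q_0=\sigma\chi\nabla\delta/\lambda$, it follows that
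$$
I\le C\Xi/\omega^2+\langle q_0,\gamma\rangle
=C\Xi/\omega^2+\langle q_0,\gamma'\rangle-\langle\operatorname{div}q_0,u\rangle-\langle q_0,w\rangle .
$$
The field $q_0$ is supported in $U$, and $|q_0|+|\operatorname{div}q_0|\lesssim1/\omega$. Lemma 4 gives $\lambda(x)\lesssim(1+|x-x'|)\lambda(x')$. Hence $(1/\lambda)^\eta\lesssim1/\lambda$, and so $|\langle q_0,\gamma'\rangle|\lesssim A$. Using (B.6) and $\eta\le\omega$, we obtain
$$
Q^2\lesssim(\Xi/\omega)^2+\Xi A+(\Xi/\omega)\big(Q+\sqrt{A\mathcal E}\big).
$$
Thus $Q\lesssim Y$, which proves (a) and (b).

*Step 3: the pairing.* Take a decomposition (A.2) of $q$ and test it against $\chi u$. Since $q_1\cdot\nabla\chi=0$,
$$
\langle q,\gamma-\gamma'\rangle
=\langle(1-\chi)q+\chi q_1,\ \gamma-\gamma'\rangle
+\langle\chi(q_1-q),w\rangle
-\langle\nabla\chi\cdot q+\chi V_0,\ u\rangle .
$$
The first term is $O(m(Q+\eta A))$. The other two are $O(mY)$ by (B.6). ∎

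## Appendix C. Proof of the Oracle Properties

We use the smoothed positive part
$$
p(v)=\tfrac12\big(v+\sqrt{v^2+\omega^2}\big)=\tfrac\omega2\exp\big(\operatorname{arsinh}(v/\omega)\big).
$$
Direct calculation gives
$$
0<p'\le\min(1,p/\omega),\qquad
p(v)p(-v)=\frac{\omega^2}4,\qquad
(1-p')\,p=\frac{\omega^2}{4\sqrt{v^2+\omega^2}} . \tag{C.1}
$$
The increment of $\operatorname{arsinh}$ over an interval of given length is largest when the interval is centered at zero. Hence
$$
p(v')\le(1+|v-v'|/\omega)^2\,p(v). \tag{C.2}
$$

Put $\tau=27M$ and
$$
v_t=t_*\lambda-\frac{\omega^2}{4t_*\lambda}-\min(t,\tau)\,|g|,\qquad b_t=p(v_t).
$$
Then $0<b_t\le b_0=t_*\lambda$, and $v_t$ is $O(h)$-Lipschitz in space. The quantity $b_t/t_*$ represents the distance that the dual variable has still to travel before it reaches the threshold. Define the *oracle path* by
$$
\gamma^o(t)=\big((g+\sigma\partial_tb_t)\,\mathbf n\big)^\eta,\qquad
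\rho^o(t)=\rho^\star-\Sigma(\sigma b_t\mathbf n)^\eta ,
$$
and put $N_0=\Sigma(\sigma b_0\mathbf n)^\eta-\rho^\star$. By construction,
$$
\int_0^t\Sigma\big(DX^{-1}\tilde y-\gamma^o(t')\big)\,dt'=\rho^o(t)+N_0+tN . \tag{C.3}
$$
The density $g+\sigma\partial_tb_t$ equals $g(1-|\sigma|p'(v_t))$ for $t<\tau$, and equals $g$ afterwards. It has the sign of $g$ and magnitude at most $|g|$.

Finally, set
$$
\gamma_k^o=\frac1\alpha\int_{t_k}^{t_{k+1}}\gamma^o(t)\,dt,\qquad
\mathrm{def}_k=\int\lambda|\gamma_k^o|-\langle\rho^o(t_k),\gamma_k^o\rangle .
$$

**Lemma 6 (Oracle path).**

(a) $\|N_0\|_\Gamma\lesssim hL$.

(b) For all $t$ and $\gamma$, we have $\int\lambda|\gamma|-\langle\rho^o(t),\gamma\rangle\ge\Xi(\gamma)/4$.

(c) We have $\mathrm{def}_k\ge0$ and $\alpha\sum_{k<\bar k}\mathrm{def}_k\lesssim\Theta$. If $t_k\ge\tau$, then $\mathrm{def}_k\lesssim\Theta$.

*Proof.* (a) Apply Lemma 2(b) to the bounded, $O(h)$-Lipschitz function $a=t_*\sigma\lambda$. Then use $\operatorname{div}\rho^\star=\sigma\lambda\operatorname{div}\rho^\flat+O(h)$.

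(b) By (C.1) and (C.2),
$$
\operatorname{Lip}b_t\lesssim\frac h\omega\,b_t,\qquad
b_t(x')\le\Big(1+\frac{Ch}\omega|x-x'|\Big)^2b_t(x).
$$
The second inequality also holds with $x$ and $x'$ exchanged. Since $\sigma$ is $O(h/\omega)$-Lipschitz, Lemma 2(b) applies to $a=\sigma b_t$ with $m\lesssim(h/\omega)b_t(x)$. As $Lh/\omega=1/L$, it gives
$$
\rho^o(t)=(1-\bar b)\rho^\star+O(\bar b\lambda/L),\qquad \bar b=\frac{b_t}{t_*\lambda}\in(0,1]. \tag{C.4}
$$
For small $h$ the error is at most $\bar b\lambda/2$. For every unit vector $e$, using $\lambda-\rho^\star\cdot e\le2\lambda$, we get
$$
\lambda-\rho^o(t)\cdot e\ge(1-\bar b)(\lambda-\rho^\star\cdot e)+\bar b\lambda/2\ge(\lambda-\rho^\star\cdot e)/4 .
$$

(c) Nonnegativity follows from (b). By (C.2), (C.4) and the Lipschitz continuity of $\lambda$ and $\rho^\star$, on $\Gamma$ we have
$$
\lambda^\eta=\lambda+O(\eta),\qquad \rho^o(t_k)^\eta=\sigma\lambda n+O(\eta+b_{t_k}).
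$$
For $t\in[t_k,t_{k+1}]$ we also have $b_{t_k}\le b_t+M\alpha$, and we may assume $\alpha\le\eta$. Therefore
$$
\mathrm{def}_k\lesssim\eta A+\frac1\alpha\int_{t_k}^{t_{k+1}}\!\!\int|g+\sigma\partial_tb_t|\,\big((1-|\sigma|)\lambda+b_t\big)\,d\mathcal H\,dt .
$$
We bound the integrand in three cases.

- Where $|g|<\omega$, (B.5) gives $b_t\lesssim\lambda\lesssim\omega$. The integrand is $O(\omega^2)$.
- Where $|g|\ge\omega$ and $t<\tau$, we have $|\sigma|=1$. The integrand is $|g|(1-p'(v_t))p(v_t)$. Since $|\partial_tv_t|=|g|$, its time integral is at most $\int_{-C}^C(1-p')p\,dv\lesssim\omega^2L$, by (C.1).
- Where $|g|\ge\omega$ and $t\ge\tau$, we have $v_t\le(8\pi M-27M)|g|\le-|g|$. By (C.1), the integrand $|g|b_t$ is at most $\omega^2/4$.

Integrating over $\Gamma$ proves both bounds. ∎

## Appendix D. Proof of the Consistency of Split LBI

*Proof of Theorem 1.* Put
$$
\theta_k^o=(\beta[\gamma_k^o],\gamma_k^o),\qquad
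S_k^o=\alpha\sum_{j<k}r(\theta_j^o),\qquad
\Delta_k=S_k-S_k^o .
$$
Then
$$
\Delta_0=0,\qquad \Delta_{k+1}-\Delta_k=-\alpha\mathcal T(\theta_k-\theta_k^o). \tag{D.1}
$$
For $t_k\ge\tau$, the pair $\theta_k^o$ equals the fixed *oracle estimator* $\theta^o=(\beta^o,(\gamma^\star)^\eta)$, where $\beta^o=\beta[(\gamma^\star)^\eta]$.

By Lemma 3 and (3.1), the norms of $\tilde y$, $\theta_k^o$ and $r(\theta_k^o)$ are bounded by a fixed power of $1/h$. Proposition 3 gives $\|r_k\|\le\|\tilde y\|_2$. We may therefore choose $C_0$ so that
$$
\frac{\|\theta_k^o\|^2}\kappa+\alpha\|\mathcal T(\theta_k-\theta_k^o)\|^2\le\Theta\qquad\text{for all }k. \tag{D.2}
$$

*Step 1: the comparison inequality.* By (3.1) and (C.3), every $\theta=(\beta,\gamma)$ satisfies
$$
\langle S_k^o,\mathcal T\theta\rangle=\langle\rho^o(t_k)+N_0+t_kN,\ \gamma\rangle .
$$
By the definition of $B_k$,
$$
\langle S_k,\mathcal T(\theta_k-\theta_k^o)\rangle=B_k(\theta_k^o)+J(\theta_k)-J(\theta_k^o).
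$$
Take $\theta=\theta_k-\theta_k^o$ in the first identity and subtract it from the second. Lemma 6(b) and (D.2) then give
$$
B_k(\theta_k^o)+\tfrac14\Xi(\gamma_k)
\le\langle\Delta_k,\mathcal T(\theta_k-\theta_k^o)\rangle
+\mathrm{def}_k+\Theta
+\langle N_0+t_kN,\ \gamma_k-\gamma_k^o\rangle . \tag{D.3}
$$

*Step 2: the potential stays small.* Define
$$
\Psi=\max_{j\le\bar k}\Big(\|\Delta_j\|^2+\alpha\sum_{k<j}\big(B_k(\theta_k^o)+\Xi(\gamma_k)\big)\Big).
$$
By (D.1) and (D.2),
$$
\alpha\langle\Delta_k,\mathcal T(\theta_k-\theta_k^o)\rangle
\le\tfrac12\|\Delta_k\|^2-\tfrac12\|\Delta_{k+1}\|^2+\tfrac12\alpha\Theta .
$$
Multiply (D.3) by $\alpha$, sum over $k<j$, and apply Lemma 6(c). This gives
$$
\Psi\lesssim\Theta+\max_{j\le\bar k}\Big(\Big|\Big\langle N_0,\alpha\sum_{k<j}(\gamma_k-\gamma_k^o)\Big\rangle\Big|
+\Big|\Big\langle N,\alpha\sum_{k<j}t_k(\gamma_k-\gamma_k^o)\Big\rangle\Big|\Big).
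$$
For the weights $c_k=1$ and $c_k=t_k$, apply Lemma 5(c) with
$$
u=\alpha\sum_{k<j}c_k\big(\beta_k-\beta[\gamma_k^o]\big),\qquad
\gamma=\alpha\sum_{k<j}c_k\gamma_k,\qquad
\gamma'=\alpha\sum_{k<j}c_k\gamma_k^o .
$$
The density of $\gamma'$ is $O(|g|)=O(\lambda)$ on $\Gamma$. Sublinearity gives $\Xi(\gamma)\lesssim\Psi$. By (D.1) and summation by parts,
$$
\|\mathcal T(u,\gamma-\gamma')\|=\Big\|\sum_{k<j}c_k(\Delta_{k+1}-\Delta_k)\Big\|\lesssim\sqrt\Psi .
$$
Since $\|N_0\|_\Gamma+\|N\|_\Gamma\lesssim\vartheta$, we obtain
$$
\Psi\lesssim\Theta+\vartheta\big(\Psi/\omega+\sqrt{A\Psi}+\eta A\big).
$$
Here $\vartheta/\omega=L^{-1/2}$ is small, while $\vartheta^2A\le\Theta$ and $\vartheta\eta A\le\Theta$. Hence
$$
\Psi\lesssim\Theta . \tag{D.4}
$$

*Step 3: the last iterate.* By (D.4), there is an index $j$ with $\tau\le t_j\le\tau+1$ and $B_j(\theta^o)\lesssim\Theta$. We have $t_{\bar k}-t_j\ge1$. Summing (3.2) from $j$ to $\bar k-1$, and using that the loss is nonincreasing, gives
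$$
\ell(\theta_{\bar k})-\ell(\theta^o)\lesssim\Theta .
$$
Now apply Lemma 5 with $u=\beta_{\bar k}-\beta^o$, $\gamma=\gamma_{\bar k}$ and $\gamma'=(\gamma^\star)^\eta$. Let $\mathcal E$, $\Xi$ and $Y$ be the corresponding quantities. By (3.1),
$$
\ell(\theta_{\bar k})-\ell(\theta^o)=\tfrac12\mathcal E-\langle N,\gamma-\gamma'\rangle ,
$$
so $\mathcal E\lesssim\Theta+\vartheta Y$. Inequality (D.3) at $k=\bar k$, together with (D.4) and Lemma 6(c), gives
$$
\Xi\lesssim\sqrt{\Theta\mathcal E}+\Theta+\vartheta Y .
$$
Adding these bounds and absorbing terms as in Step 2 yields
$$
\mathcal E+\Xi\lesssim\Theta,\qquad Y\lesssim\Theta/\omega+\sqrt{A\Theta}+\eta A\lesssim hL^3A . \tag{D.5}
$$

*Step 4: the oracle error.* By (3.1) and (A.1),
$$
\beta^o-\beta^\star=\big((\beta^\star)^\eta-\beta^\star\big)+G*\zeta+\frac{|\xi|^{2s}}{1+|\xi|^{2+2s}}\operatorname{div}F^\eta .
$$
The first term has squared norm $O(\eta A)$, because $\beta^\star$ is bounded and has total variation $O(A)$. The second has pointwise variance $O(h^2)$, by (A.1) and $4+2s>d$. The third is a bounded Fourier multiplier applied to $F=O(h)$. The torus has volume $h^{-d}$, so
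$$
\mathbb E\|\beta^o-\beta^\star\|_2^2\lesssim h^{2-d}=hA . \tag{D.6}
$$

*Step 5: conclusion.* Since $|\beta^\star|\le2M$, truncation and Lemma 5(b) give
$$
|\hat\beta-\beta^\star|^2\lesssim|\beta^o-\beta^\star|^2+u_2^2+u_1 .
$$
By (D.5), the last two terms have integral $O(hL^3A)$. Outside the event of Lemma 3, which fails with probability at most $h^2$, the error is at most $4M$ pointwise. With (D.6), this gives
$$
\mathbb E\|\hat\beta-\beta^\star\|_2^2\lesssim h^{2-d}L^3 .
$$
Returning to the unit torus multiplies the left side by $h^d$, which proves part 1.

Under the same change of units, masses of gradient fields are divided by $A$ and distances are multiplied by $h$. Part 2 therefore follows from Lemma 5(a) and (D.5). Part 3 follows from Lemma 5(c), (D.5), and the bound $|\langle q,(\gamma^\star)^\eta-\gamma^\star\rangle|\lesssim\eta A\|\nabla q\|_\infty$ in the dilated units. ∎
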